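# Between Stochastic and Full Gradients: Lower and Upper Bounds for Sparse Learning with Bounded Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many component gradients are needed to estimate the $k^*$-sparse minimizer of an average of $n$ losses to expected squared error $\epsilon$. As in the SCSG-HT analysis of Liang et al. (2020), the average is convex, restricted $\rho$-strongly convex and restricted smooth with condition number $\kappa$. The individual losses are constrained only by a bound $\sigma^2$ on the gradient variance. Let $N=\sigma^2/(\rho^2\epsilon)$. For $\kappa$ and $N$ above an absolute constant, we prove a lower bound of order

$$\min\{N,\ \sqrt{nk^*N},\ n(\kappa k^*)^{1/3},\ n\sqrt\kappa\}$$

for all randomized algorithms that use component gradients and full objective values. If the minimizer may have a small tail, the bound also holds for algorithms that read individual loss values. We match it up to logarithmic factors when $N\ge\max\{\sqrt\kappa,\kappa/n\}$ and the restricted conditions hold at a sparsity level of order $\kappa k^*$. The term $\sqrt{nk^*N}$ is a new regime, in which combining stochastic and full gradients gives a polynomial saving even though the individual losses need not be convex or have Lipschitz gradients.

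## Introduction

This paper concerns the oracle complexity of the sparsity-constrained problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad\|x\|_0\le k,\tag{1}$$

where $f$ is convex and the solution $x^*$ has at most $k^*<k$ nonzero entries. Any one coordinate of such a solution can be perturbed feasibly, so $\nabla f(x^*)=0$. The goal is to find $\hat x$ with $E\|\hat x-x^*\|^2\le\epsilon$ using few calls to the incremental first-order oracle (IFO).

Liang et al. (2020) combined hard thresholding (HT) with stochastically controlled stochastic gradients. For the resulting method, SCSG-HT, they stated the IFO complexity $O(\min\{n,1/\epsilon\}\kappa\log(1/\epsilon))$. Their assumptions restrict the curvature of the average $f$ and the variance of $\nabla f_z$, but not the curvature of any $f_z$.

The factor $\min\{n,1/\epsilon\}$ suggests that one must choose between sampling at the statistical rate and computing full gradients. We determine how far the bound can be improved and find a regime between these two choices. Throughout,

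$$N=\frac{\sigma^2}{\rho^2\epsilon},\qquad \Phi=\min\{N,\ \sqrt{nk^*N},\ n(\kappa k^*)^{1/3},\ n\sqrt\kappa\}.\tag{2}$$

Table 1: IFO complexities without logarithmic factors. The first row treats $\sigma/\rho$ as a constant (see Remark 2). The next two rows follow from the cited work under unrestricted curvature conditions, and Theorem 2 extends them to restricted ones.

| Result | Reference | # of IFO |
|---|---|---|
| SCSG-HT, as stated | (Liang et al. 2020) | $\min\{n,N\}\kappa$ |
| Accelerated gradient methods | (Ghadimi and Lan 2013) | $\min\{N+\sqrt\kappa,\ n\sqrt\kappa\}$ |
| Steiner-point methods, restarted | (Loginov et al. 2026; Martínez-Rubio et al. 2026) | $n(\kappa k^*)^{1/3}$ |
| SLC-HT, for $n\le N$ | Theorem 2 | $\sqrt{nk^*N}+\sqrt{\kappa k^*}$ |
| Lower bound | Theorem 1(a), (b) | $\Phi$ |

The paper makes three **main contributions**.

- For $\kappa$ and $N$ above an absolute constant, we prove the lower bound $\Omega(\Phi)$. It holds for exactly sparse minimizers against randomized algorithms that use gradients and full objective values, and for nearly sparse minimizers against all randomized IFO algorithms.
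- We give a method based on stochastically located cuts (SLC-HT) that attains the term $\sqrt{nk^*N}$. It follows that $\Phi$ is tight up to logarithms when $N\ge\max\{\sqrt\kappa,\kappa/n\}$ and the restricted conditions hold at a level of order $\kappa k^*$. For example, if $k^*=O(1)$ and $\kappa=N=n^{3/2}$, the complexity is $\tilde\Theta(n^{5/4})$. The SCSG-HT bound is then $n^{5/2}$, and the best earlier entry of Table 1 is $n^{3/2}$.
- We locate the point where the sample-size-independent rate $N$ stops being optimal. Under the same conditions, for $k^*\ge2$ and $N\le n\sqrt\kappa$, it lies at $n\approx N/k^*$, not at $n\approx N$. This holds for exactly sparse minimizers and all IFO algorithms.

## Related Work

**Hard thresholding methods** have been analyzed with full gradients (Jain, Tewari, and Kar 2014), growing batches (Zhou, Yuan, and Feng 2018) and variance reduction (Li et al. 2016). Multistage stochastic methods threshold only between stages (Juditsky, Kulunchakov, and Tsyntseus 2020; Ilandarideva et al. 2023), and our outer loop follows this design.

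**Lower bounds for finite sums** usually constrain each component or the mean-square smoothness of the components (Agarwal and Bottou 2014; Woodworth and Srebro 2016; Zhou and Gu 2019). They do not track the sparsity of the minimizer. The closest in form is a term of type $\sqrt{nN}$ that Woodworth and Srebro prove for convex Lipschitz components and match using proximal queries. Agarwal et al. (2012) treat sparse minimizers with a purely stochastic oracle.

Our instances use the smoothed maxima of Guzmán and Nemirovski (2015). The first family has random offsets, which Loginov et al. (2026) also use against randomized methods. The second adapts the probabilistic zero-chains of Arjevani et al. (2023). The new ingredients are an exactly sparse planted minimizer and a general way to hide a function in a bounded-variance finite sum (Lemma 5).

**Steiner-point methods** rest on the movement bound of Bubeck et al. (2020). With exact gradients, they give nearly optimal rates over the $l_1$ ball (Martínez-Rubio and Guzmán 2026; Martínez-Rubio et al. 2026; Loginov et al. 2026). We take from these papers the idea of counting deep cuts, and the algorithm for the cube-root term. Our addition is to use stochastic gradients to find a point where the next exact cut will be deep. The subroutine for this is an affine-invariant analogue of recursive regularization (Allen-Zhu 2018; Foster et al. 2019).

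## Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathcal H_k$ for the operator that keeps the $k$ entries of largest magnitude. Let
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle.$$
The letters $c,C$, with or without subscripts, denote positive absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $d,n,\kappa,N$ and $R_0/\sqrt\epsilon$, where $R_0$ is a known bound on $\|x^*\|$.

**Definition 1.** *An IFO call at $(x,z)$ returns $f_z(x)$ and $\nabla f_z(x)$. The cost of an algorithm is its number of calls. An algorithm is* gradient-based *if it ignores the individual values $f_z(x)$, except that it may obtain $f(x)$ at cost $n$.*

All methods in Table 1 are gradient-based. Queries may be dense, and computation between queries is free.

**Definition 2.** *A vector $x$ is* nearly $k^*$-sparse *if $\|x-\mathcal H_{k^*}(x)\|_1\le\sqrt{k^*\epsilon}/8$.*

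**Definition 3.** *The Steiner point of a nonempty compact convex set $A$ is $\mathrm{st}(A)=E[\arg\max_{u\in A}\langle\xi,u\rangle]\in A$, where $\xi$ is a standard Gaussian vector.*

We also use the smoothed maximum
$$M_\delta(v)=\max_w\{\langle w,v\rangle-\tfrac\delta2\|w\|^2\},$$
where $w$ ranges over probability vectors. It is convex and nondecreasing, and lies between $\max_i v_i-\delta/2$ and $\max_i v_i$. Its gradient is the projection of $v/\delta$ onto the simplex, and is therefore $1/\delta$-Lipschitz. An entry smaller than $\max_i v_i-\delta$ is *inactive*: deleting it does not change $M_\delta$ near $v$.

## The Proposed SLC-HT Method

Algorithm 1 is used when $n\le N$. Each epoch keeps a set $A$ of candidates and cuts it with full gradients until it is empty. Before paying for a full gradient, the method uses stochastic gradients to find a point whose cut removes a whole neighborhood $U_0$ of $\mathrm{st}(A)$. Steiner points of nested sets cannot travel far, so few such cuts are possible.

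The subroutine $\mathrm{ACSA}(U,t)$ is accelerated stochastic approximation (Lan 2012). It starts at $y_0=u_0\in U$. With $\alpha_i=2/(i+1)$ and independent uniform indices $z_i$, it computes

$$x_i=(1-\alpha_i)y_{i-1}+\alpha_iu_{i-1},\qquad u_i=\Pi_U\big(u_{i-1}-\tfrac i\beta\nabla f_{z_i}(x_i)\big),\qquad y_i=(1-\alpha_i)y_{i-1}+\alpha_iu_i,$$

and returns $y_t$. Here $\Pi_U$ is the Euclidean projection. The parameters $\beta,J,t$ are set in Lemmas 7 and 8.

**Algorithm 1** SLC-HT

```
Require: R0 ≥ ‖x*‖, r = sqrt(n/N), γ = 10^(-4), integers J and t
 1: x̃ = 0, R = R0
 2: while R ≥ sqrt(ε)/2 do
 3:    K = {u : ‖u − x̃‖ ≤ R, ‖u − x̃‖_1 ≤ 2 sqrt(k*) R},  A = K
 4:    while A is nonempty do
 5:       U_0 = {u ∈ K : ‖u − st(A)‖ ≤ rR}
 6:       for j = 1, ..., J do
 7:          y^(j) = ACSA(U_{j−1}, t),  U_j = (y^(j) + U_{j−1})/2
 8:       end for
 9:       x = y^(J); compute f(x) and ∇f(x)
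10:       P = {u : ⟨∇f(x), x − u⟩ ≥ γρR²}
11:       if P ∩ U_0 is empty then A = A ∩ P
12:    end while
13:    y = the point of Line 9 with the least value of f in this epoch
14:    x̃ = H_{2k*}(y), R = R/2
15: end while
16: return x̃
```

## Theoretical Analysis

We work under the conditions of Liang et al. (2020), dropping the subscript $s$ from $\rho_s$, $L_s$ and $\kappa_s=L_s/\rho_s$.

**Assumption 1.** *Each $f_z$ is differentiable, $f$ is convex, and:*

*(i) $D(y,x)\ge\frac\rho2\|y-x\|^2$ whenever $\|y-x\|_0\le s$;*

*(ii) $D(y,x)\le\frac L2\|y-x\|^2$ whenever $\|y-x\|_0\le s$;*

*(iii) $\frac1n\sum_z\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

**Theorem 1.** *Let $n,k^*\ge1$, $\kappa,N\ge C$ and $d\ge(n\kappa)^C$. Consider the instances that satisfy Assumption 1 for every $s$ and whose unconstrained minimizer has $\|x^*\|\le C\sqrt\epsilon$. A randomized algorithm that guarantees $E\|\hat x-x^*\|^2\le\epsilon$ has worst-case expected cost at least:*

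*(a) $c\Phi$, if it is gradient-based and $x^*$ is promised to be $k^*$-sparse;*

*(b) $c\Phi$, if it is any IFO algorithm and $x^*$ is promised to be nearly $k^*$-sparse;*

*(c) $c\min\{\Phi,nk^*\}$, if it is any IFO algorithm, $k^*\ge2$, and $x^*$ is promised to be $k^*$-sparse.*

**Remark 1.** The output need not be sparse, so enlarging $k$ in Problem (1) does not help. The hard components are continuously differentiable, but they need not be convex or $L$-smooth. Assumption 1 permits this. The theorem makes no claim under stronger conditions on the components.

**Theorem 2.** *Let Assumption 1 hold at a level $s\ge C\kappa k^*$. Let $x^*$ be nearly $k^*$-sparse, with $\|x^*\|\le R_0$ and $\sqrt{k^*}\|\nabla f(x^*)\|_\infty\le c\rho\sqrt\epsilon$. Given these parameters, a gradient-based algorithm returns a $2k^*$-sparse $\hat x$ with $E\|\hat x-x^*\|^2\le\epsilon$ at expected cost*

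$$\tilde O\Big(\min\{N+\sqrt\kappa,\ \sqrt{nk^*N}+\sqrt{\kappa k^*},\ n(\kappa k^*)^{1/3},\ n\sqrt\kappa\}\Big).$$

The two additive terms are absorbed when $N\ge\sqrt\kappa$ and $nN\ge\kappa$, which gives the following.

**Corollary 2.1.** *Let $\kappa,N,d$ be as in Theorem 1, $s\ge C\kappa k^*$, $R_0\ge C\sqrt\epsilon$ and $N\ge\max\{\sqrt\kappa,\kappa/n\}$. The optimal expected cost under Assumption 1 is $\tilde\Theta(\Phi)$ in settings (a) and (b). The same holds in setting (c) if $k^*\ge\min\{N/n,\sqrt\kappa\}$.*

For $k^*\le\sqrt\kappa$, the complexity passes through three regimes as $\epsilon$ decreases. It equals $N$ up to $N=nk^*$. It equals $\sqrt{nk^*N}$ from there up to $N=n(\kappa^2/k^*)^{1/3}$, and it then stays at $n(\kappa k^*)^{1/3}$. For $k^*\ge\sqrt\kappa$ it is $\min\{N,n\sqrt\kappa\}$.

The two middle terms of $\Phi$ are weighted geometric means of $N$, $nk^*$ and $n\sqrt\kappa$. Hence $\Phi\ge\min\{N,nk^*,n\sqrt\kappa\}$, and we obtain a threshold.

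**Corollary 2.2.** *Under the parameter conditions in the first sentence of Corollary 2.1, consider setting (c) with $N\le n\sqrt\kappa$. If $n\ge N/k^*$, the optimal expected cost is $\tilde\Theta(N)$. If $n<N/k^*$, it is smaller than $N$ by at least the factor $\sqrt{N/(nk^*)}$, up to logarithms.*

**Remark 2.** As printed, Theorem 1 of Liang et al. (2020) has a variance term of order $\eta\sigma^2/(\rho B)$. With $b=1$, $B\ge64\kappa^2$, $\eta=1/(\rho B)$ and $k$ large, it would give cost $\tilde O(\sqrt N+\kappa^2)$. Theorem 1(a) rules this out for constant $\kappa$ and large $n=N$. We therefore compare with the order stated in their Corollary 1.2.

## Proof of the Lower Bounds

Theorem 1 follows from the next lemma by scaling.

**Lemma 3.** *Let $1\le p\le T$ be integers and let $m\in[1,n]$. There are two families of finite sums, in dimension polynomial in $n$ and $T$, with the following properties. The average is 1-strongly convex and $C_0T^3/p$-smooth, the variance is at most $C_0mT^2$, and $\|x^*\|^2\le2p$. Expected squared error $p/100$ requires expected cost at least $c_0mT$:*

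*(I) for gradient-based algorithms on the first family, in which $x^*$ is $p$-sparse;*

*(II) for all IFO algorithms on the second family, in which $x^*$ is $(p+T)$-sparse and $\|x^*-\mathcal H_p(x^*)\|_1\le p/100$.*

*Proof of Theorem 1.* Put $\Psi=\Phi$ for (a) and (b), and $\Psi=\min\{\Phi,nk^*\}$ for (c). For a small $c_1$, choose

$$T=\max\{1,\lfloor c_1\Psi/n\rfloor\},\qquad m=\max\{1,\min\{n,c_1\Psi\}\},\qquad p=\min\{k^*,T\}.$$

Then $mT\ge c_1\Psi/2$. If $\kappa,N\ge1/c_1$, the definition of $\Phi$ gives

$$T^3/p=\max\{T^2,T^3/k^*\}\le c_1\kappa,\qquad mT^2/p=\max\{mT,mT^2/k^*\}\le c_1N.$$

Replace $f_z(x)$ by $\rho a^2f_z(x/a)$ with $a^2=100\epsilon/p$, and add $\frac\rho2x_i^2$ for each unused coordinate. Error $p/100$ becomes $\epsilon$, and $\|x^*\|^2\le200\epsilon$. For small $c_1$, the condition number is at most $C_0c_1\kappa\le\kappa$ and the variance is at most $100C_0c_1\sigma^2\le\sigma^2$.

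Family I proves (a). In family II the tail has $l_1$-norm at most $ap/100=\sqrt{p\epsilon}/10$, which proves (b). For (c) we have $T\le k^*/2$, so the minimizers in family II are $k^*$-sparse. ∎

To prove Lemma 3, set $Q=10^{-5}mT$. If an algorithm has expected cost at most $Q/20$, then stopping it before its cost exceeds $Q$ changes its output with probability at most $0.05$. It therefore suffices to prove the following for a random member of each family:

$$\text{every algorithm of cost at most } Q \text{ has }\ \|\hat x-x^*\|^2\ge p/16\ \text{ with probability at least } 0.3.\tag{3}$$

Indeed, $0.25\,p/16>p/100$.

**Family I: a sparse minimizer among decoys.** Let $d=T+p$ and $\delta=p/(64T)$. Draw a uniform $p$-subset $S\subset[d]$, and call the other $T$ coordinates *decoys*. Independently draw offsets $b_1,\dots,b_d$ uniformly from $\{2\delta,4\delta,\dots,2d\delta\}$, so that $b_j\le p/16$. Let

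$$\varphi(t)=\begin{cases}1-2t,&t\le0,\\(1-t)^2,&0\le t\le1,\\0,&t\ge1,\end{cases}\qquad\psi(t)=\int_0^t\min\{1,(1+8u/p)_+\}\,du.$$

Define

$$W(x)=M_\delta\big((3Tx_j-b_j)_{j\notin S}\big),$$
$$F(x)=\sum_{i\in S}\varphi(x_i)+\sum_{j\notin S}\big(\varphi(x_j)-x_j-1\big)+W(x)-\frac p8,$$
$$f(x)=\tfrac12\|x-\mathbf 1_S\|^2+\psi(F(x)).$$

The function $F$ is convex and $\psi$ is convex and nondecreasing, so $f$ is 1-strongly convex. Since $F(\mathbf 1_S)<-p/8$, we have $\nabla f(\mathbf 1_S)=0$. Thus $x^*=\mathbf 1_S$.

Also $\|\nabla F\|\le3\sqrt d+3T\le8T$. The Lipschitz constant of $\nabla f$ is therefore at most
$$3+9T^2/\delta+(8/p)(8T)^2=O(T^3/p).$$
The function $h=f-\frac12\|x\|^2$ satisfies $\|\nabla h\|\le9T$. Wherever $F\ge0$,

$$h(x)=\sum_{j=1}^d(\varphi(x_j)-x_j)+W(x)-T+3p/8.\tag{4}$$

A *ball query* at $x$ returns the restriction of $h$ to the ball of radius $r_0=\delta/(24T)$ around $x$.

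**Lemma 4.** *After at most $T/100$ ball queries, any output satisfies $\|\hat x-\mathbf 1_S\|^2\ge p/4$ with probability at least $0.33$.*

*Proof.* Call $3Tx_j-b_j$ the score of coordinate $j$ at $x$, and let $\mu$ be the largest decoy score.

Suppose that at least $p/2$ members of $S$ have score at most $\mu$. These coordinates and all decoys satisfy $x_j\le\theta:=(\mu+p/16)/(3T)$. The function $\varphi$ is nonnegative and nonincreasing, with $\varphi(\theta)+2\theta-1=\varphi(1-\theta)$ and $\varphi(\theta)+\varphi(1-\theta)\ge1/2$. Using $W(x)\ge\mu-\delta/2$, we get

$$F(x)\ge\frac p2\varphi(\theta)+T\varphi(1-\theta)-\frac p{16}-\frac\delta2-\frac p8\ge\frac{7p}{128}.$$

On the queried ball, $F$ changes by at most $\delta/3$ and each score by at most $\delta/8$. So (4) holds on the whole ball, and decoys whose score at $x$ is below $\mu-3\delta/2$ are inactive there.

We simulate each query by a *scan*. The scan visits the pairs $(j,b)$ in decreasing order of $3Tx_j-b$, breaking ties by index, and tests whether $b_j=b$. When a test succeeds, $j$ is *found* and we learn whether $j\in S$. The first successful test of a decoy determines $\mu$. The scan then continues down to $\mu-3\delta/2$, and we call this last part the *overrun*. We answer with (4), keeping in $W$ only the decoys met in this scan. By the previous paragraph, all answers are correct if at least $p/2$ members of $S$ are never found.

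Let $q=\lfloor T/100\rfloor$. If $q=0$, nothing is found. Suppose $q\ge1$. An overrun tests at most one value of each $b_j$, because possible offsets are $2\delta$ apart. Fix all randomness except $b_j$. Until $j$ is found, the run agrees with the run in which every test of $j$ fails, and the overruns of that run test at most $q$ values of $b_j$. So $j$ is first found in an overrun with probability at most $q/d$.

Overruns therefore find at most $q$ coordinates in expectation. Each scan finds at most one other decoy. By Markov's inequality, at most $11q$ decoys are found with probability at least $0.9$.

Membership in $S$ is inspected only when a coordinate is found. The memberships, listed in order of discovery, are thus an initial segment of a uniformly random arrangement. In this arrangement, the expected number of members of $S$ before the $12q$-th decoy is $12qp/(T+1)\le0.12p$. That number exceeds $p/2$ with probability at most $0.24$.

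Hence, with probability at least $0.66$, at least $p/2$ members of $S$ and at least $p/2$ decoys remain unfound. Condition on such a transcript. The simulation was correct, and the unfound part of $S$ is uniform among the unfound coordinates. Exchange $\lceil p/2\rceil$ random unfound members of $S$ with as many random unfound decoys. The resulting set $S'$ has the same conditional law as $S$, and $\|\mathbf 1_S-\mathbf 1_{S'}\|\ge\sqrt p$. So $\|\hat x-\mathbf 1_S\|\ge\sqrt p/2$ with conditional probability at least $1/2$. ∎

**Hiding a function in a finite sum.** The next lemma makes each ball query cost about $m$ calls. It applies to any family of functions and any radius $r_0$.

**Lemma 5.** *Fix $d,G,Q,r_0$ and $m\in[1,n]$. There is a randomized rule that writes each $C^1$ function $h$ with $\|\nabla h\|\le G$ as $\frac1n\sum_zh_z$, with gradient variance at most $4mG^2$ everywhere, and has the following property. Every gradient-based algorithm of cost at most $Q$ can be simulated, with the same output distribution for each $h$, using at most $21Q/m$ ball queries in expectation.*

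*Proof.* Let $\ell=\lceil n/m\rceil\le2n/m$, and define the $n$-periodic function
$$w(t)=\frac n\ell\sum_{i\in\mathbb Z}\Big(1-\frac{|t-in|}\ell\Big)_+.$$
It satisfies $0\le w\le m$ and $\frac1n\sum_{z=1}^nw(t-z)=1$. It is nonzero on at most a fraction $4/m$ of each period. Let $\zeta$ be the periodic antiderivative of $w-1$ with $\sum_{z=1}^n\zeta(t-z)\equiv0$.

We next build a random partition of unity. Put $a=r_0/(4Q)$. Take a lattice that has a point within $a/4$ of every $x$, and order it lexicographically. Give each lattice point $\nu$ a uniform radius $a_\nu\in[a/2,a]$ and a uniform phase $\theta_\nu\in[0,n)$, all independent.

Let $g_\nu$ be a smooth radial cutoff with a fixed profile and values in $[0,1]$. It equals 1 within distance $a_\nu-\tau$ of $\nu$ and 0 beyond distance $a_\nu$. Choose $\tau\le a/4$ so small that any fixed point lies in some closed transition shell with probability at most $1/m$. The functions
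$$\chi_\nu=g_\nu\prod_{\nu'<\nu}(1-g_{\nu'})$$
sum to 1, and $\sum_\nu\|\nabla\chi_\nu\|$ has a deterministic uniform bound. Set

$$h_z(x)=h(x)+\eta\sum_\nu\chi_\nu(x)\,\zeta\big(h(x)/\eta+\theta_\nu-z\big).$$

These functions average to $h$. With the same arguments inside $w$ and $\zeta$,

$$\nabla h_z=\sum_\nu\chi_\nu\,w(\cdot)\,\nabla h+\eta\sum_\nu\zeta(\cdot)\,\nabla\chi_\nu.$$

Choose $\eta>0$ so small that the last term has norm at most $G$. The variance is then at most $(\sqrt mG+G)^2\le4mG^2$.

Outside the shells, one $\chi_\nu$ equals 1 locally and the others vanish. So for every fixed $(x,z)$,

$$P(\nabla h_z(x)\ne0)\le\pi:=5/m.\tag{5}$$

Moreover, $\nabla h_z(x)$ is determined by $h(x)$, $\nabla h(x)$ and the random variables of the lattice points within distance $a$ of $x$.

For the simulation, link two gradient calls if their points are within distance $2a$, and call the connected components *clusters*. A cluster has diameter at most $r_0/2$, and distinct clusters involve disjoint random variables. Hence the conditional law of a new answer given the past depends only on the earlier answers in its cluster and on $h$ near that cluster. The simulator samples from this law as follows.

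1. If a ball query has already been made for a call in the cluster, the law is known, and it samples from it.
2. Otherwise, if the cluster now has more than $1/(2\pi)$ calls, it makes a ball query and proceeds as in case 1.
3. Otherwise all earlier answers in the cluster were zero. By (5), that event has probability at least $1/2$, so the conditional probability $\pi'$ of a nonzero answer is at most $2\pi\le1$. With probability $1-2\pi$, the simulator answers zero without querying. With probability $2\pi$, it makes a ball query and computes $\pi'$. It then returns an answer conditioned to be nonzero with probability $\pi'/(2\pi)$, and zero otherwise.

Every answer has the correct conditional law. Each call belongs to a cluster that triggers case 2 at most once, so case 2 makes at most $2\pi Q$ ball queries. Case 3 makes at most $2\pi Q$ in expectation. Requests for full objective values need at most $Q/n\le Q/m$ more. The total is $21Q/m$. ∎

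Apply Lemma 5 with $G=9T$, and put $f_z=\frac12\|x\|^2+h_z$. The simulator makes more than $T/100$ ball queries with probability at most $0.021$. Lemma 4 now gives (3), which proves Lemma 3(I).

**Family II: hiding the loss values as well.** In family I, each $f_z(x)$ is very close to $f(x)$, so individual values are informative. The second family avoids this.

Let $G=200T$, $\delta=p/(3T)$ and $\lambda=\delta/(10G)$. Draw distinct coordinates $j_1,\dots,j_T$ and a disjoint $p$-set $S$ uniformly from $[d]$. Define the pieces

$$v_0=2G\sqrt{1+\|x\|^2}-10G\sqrt p,\qquad v_t=-Gx_{j_t}-2t\delta\quad(1\le t\le T),\qquad v_{T+1}=-\sum_{i\in S}x_i-2(T+1)\delta.$$

Let $h=M_\delta(v_0,\dots,v_{T+1})$ and $f=\frac12\|x\|^2+h$. Then $h$ is convex, $\|\nabla h\|\le2G$, and $\nabla h$ has Lipschitz constant at most $9G^2/\delta+2G=O(T^3/p)$.

*The minimizer.* First omit $v_0$, and let $x^*$ be the resulting minimizer. If $w$ is the gradient of $M_\delta$ there, then $x^*_{j_t}=Gw_t$, $x^*_i=w_{T+1}$ for $i\in S$, and all other entries vanish.

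If $w_t>0$ for some $t\le T$, then $v_t\ge v_{T+1}-\delta$, so $G^2w_t\le p+(2T+1)\delta\le2p$. Consequently
$$\sum_tx^*_{j_t}\le p/100,\qquad w_{T+1}\ge1/2,\qquad\|x^*\|^2\le2p.$$
Finally, $v_0(x^*)\le-6G$ and $v_{T+1}(x^*)\ge-3p$. So $v_0$ is inactive at $x^*$, and $x^*$ minimizes $f$.

*The components.* Let $\omega$ be a $C^1$ function that vanishes on $[-\lambda,\lambda]$, equals $u$ for $|u|\ge2\lambda$, and satisfies $|\omega(u)|\le|u|$ and $|\omega'|\le4$. Let $h^{(t)}$ be $h$ with $v_t$ replaced by $-G\omega(x_{j_t})-2t\delta$. Draw independent uniform subsets $Z_1,\dots,Z_T\subseteq[n]$ of size $\ell=\lceil n/m\rceil$, and put

$$f_z=f+\sum_{t=1}^T\Big(\frac n\ell\,\mathbb I(z\in Z_t)-1\Big)\big(h-h^{(t)}\big).$$

These functions average to $f$. Since $6G\lambda<\delta$, the following holds in $h$ and in every $h^{(i)}$:

(∗) If $|x_{j_t}|<3\lambda$, then every later piece whose coordinates all have magnitude below $3\lambda$ is inactive.

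Let $\tau(x)$ be the least $t$ with $|x_{j_t}|\le2\lambda$. By (∗), only the term $t=\tau(x)$ of the sum can be nonzero near $x$. If there is no such $t$, all terms vanish near $x$. So the variance is at most $m(2G+4G)^2=O(mT^2)$.

*The simulation.* A simulator in stage $t\le T$ knows $j_i$ and $Z_i$ for $i<t$. On a call $(x,z)$, it tests whether $z\in Z_t$. If so, it learns $j_t$ and $Z_t$, and the stage ends with this call. Call $x$ *lucky* if $\|x\|<11\sqrt p$ and $|x_i|\ge\lambda$ for some $i\in\{j_t,\dots,j_T\}\cup S$.

At a point that is not lucky, the simulator can compute both $f_z(x)$ and $\nabla f_z(x)$. If $\|x\|\ge11\sqrt p$, all pieces other than $v_0$ are inactive. Otherwise $\tau(x)\le t$, the pieces after $t$ are inactive by (∗), and there are three cases.

- If $\tau(x)<t$, piece $t$ is also inactive.
- If $\tau(x)=t$ and $z\notin Z_t$, then $f_z=\frac12\|\cdot\|^2+h^{(t)}$ near $x$, and piece $t$ of $h^{(t)}$ is constant there.
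- If $\tau(x)=t$ and $z\in Z_t$, the simulator has just learned $j_t$.

Let the simulator always answer by these rules. In its run, the hidden coordinates it has not learned remain uniform among the coordinates it has not learned. So each query, and also the output, is lucky with probability at most
$$\frac{2T\cdot121p}{\lambda^2(d-T)}.$$
For a suitable $d$ polynomial in $n$ and $T$, the probability that any of them is lucky is at most $0.1$.

A given stage ends within $m/500$ calls with probability at most $(m/500)(\ell/n)\le1/250$. If all $T$ stages end within $Q$ calls, at least half of them are this short. By Markov's inequality, that has probability at most $1/125$.

Thus, with probability at least $0.89$, the simulation is correct and the output is not lucky. Every $\hat x$ with $\|\hat x-x^*\|^2\le p/16$ is lucky, because it has norm below $11\sqrt p$ and an entry of size at least $1/4$ on $S$. This gives (3) and proves Lemma 3(II). ∎

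## Proof of the Upper Bound

We first extend the restricted conditions to dense directions by a standard block decomposition.

**Lemma 6.** *Under Assumption 1, for all $x$ and $v$,*
$$\frac\rho4\|v\|^2-\frac Ls\|v\|_1^2\le D(x+v,x)\le L\|v\|^2+\frac Ls\|v\|_1^2.$$

*Proof.* Split $v$ into blocks $v_1,v_2,\dots$ of $s$ entries, in decreasing order of magnitude. Then $\sum_{i\ge2}\|v_i\|\le\|v\|_1/\sqrt s$.

A sum of $s$-sparse vectors whose norms add up to $a$ is a convex combination of $s$-sparse vectors of norm $a$. So the convex function $g(v)=D(x+v,x)$ is at most $La^2/2$ at such a sum. This proves the upper bound and also gives $g(v_1-v)\le L\|v\|_1^2/(2s)$.

The lower bound follows from
$$g(v)+g(v_1-v)\ge2g(v_1/2)\ge\rho\|v_1\|^2/4$$
and $\|v_1\|^2\ge\|v\|^2-\|v\|_1^2/s$. ∎

**Reduction to one epoch.** All four bounds use the outer loop of Algorithm 1 and differ only in how $y$ is found.

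Suppose that $\tilde x$ is $2k^*$-sparse, $\|\tilde x-x^*\|\le R$ and $R\ge\sqrt\epsilon/2$. The tail of $x^*$ has $l_1$-norm at most $\sqrt{k^*}R/4$. Hence $\|\tilde x-x^*\|_1\le(\sqrt3+\frac14)\sqrt{k^*}R$, and $x^*\in K$. Also $\|x^*-\mathcal H_{2k^*}(x^*)\|\le R/4$, so

$$\|\mathcal H_{2k^*}(y)-x^*\|\le\|y-x^*\|+\|y-\mathcal H_{2k^*}(x^*)\|\le2\|y-x^*\|+R/4.$$

It therefore suffices, in each of logarithmically many epochs, to find $y\in K$ with $\|y-x^*\|\le R/8$.

Rescale the epoch so that $\tilde x=0$ and $R=\rho=1$. The variance becomes $\bar\sigma^2\le4N$. Let $\gamma=10^{-4}$. The set $K$ has $l_1$-diameter at most $4\sqrt{k^*}$. With suitable constants in Theorem 2, we have $16\kappa k^*/s\le\gamma$ and $|\langle\nabla f(x^*),y-x^*\rangle|\le\gamma$ for $y\in K$. Lemma 6 then gives, for $u,v,y\in K$, all $x$ and all $\alpha\ge0$,

$$D(x+\alpha(u-v),x)\le\alpha^2(\kappa\|u-v\|^2+\gamma),\tag{6}$$
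$$\tfrac14\|y-x^*\|^2\le f(y)-f(x^*)+2\gamma.\tag{7}$$

By (7), any $y\in K$ with $f(y)\le f(x^*)+\gamma$ is within $1/24$ of $x^*$.

**Lemma 7.** *Let $U'\subseteq K$ be compact and convex with diameter at most $\Delta$. Let $U$ be a translate of $\lambda U'$, where $0<\lambda\le1$. With $\beta=8\kappa+\bar\sigma t^{3/2}/(\lambda\Delta)$, the output of $\mathrm{ACSA}(U,t)$ satisfies*

$$Ef(y_t)-\min_Uf\le\lambda\,\mathcal E(\Delta,t),\qquad\mathcal E(\Delta,t):=\frac{8\kappa\Delta^2}{t^2}+\frac{3\bar\sigma\Delta}{\sqrt t}+\frac{4\gamma}t.$$

*Proof.* We follow Lan (2012), keeping track of the extra term in (6). Let $u$ minimize $f$ on $U$. Put $V_i=\frac{i(i+1)}2(f(y_i)-f(u))$ and $\xi_i=\nabla f_{z_i}(x_i)-\nabla f(x_i)$. Convexity and (6) give

$$V_i\le V_{i-1}+i\langle\nabla f(x_i),u_i-u\rangle+2\kappa\|u_i-u_{i-1}\|^2+2\lambda^2\gamma.$$

The projection step and Young's inequality give

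$$i\langle\nabla f_{z_i}(x_i),u_i-u\rangle\le\tfrac\beta2\big(\|u_{i-1}-u\|^2-\|u_i-u\|^2-\|u_i-u_{i-1}\|^2\big),$$
$$-i\langle\xi_i,u_i-u\rangle\le-i\langle\xi_i,u_{i-1}-u\rangle+i^2\|\xi_i\|^2/\beta+\tfrac\beta4\|u_i-u_{i-1}\|^2.$$

Sum over $i$, using $2\kappa\le\beta/4$ and $E\langle\xi_i,u_{i-1}-u\rangle=0$. This yields
$$EV_t\le\beta\lambda^2\Delta^2/2+t^3\bar\sigma^2/\beta+2t\lambda^2\gamma.$$
Dividing by $t(t+1)/2\ge t^2/2$ proves the claim. ∎

A small objective error on $U_0$ does not by itself make the cut deep. For that we need a small *linearized* error, and the shrinking sets in Line 7 provide it at logarithmic extra cost.

**Lemma 8.** *Let $J=\lceil\log_2(40\kappa/\gamma)\rceil$, and let $t$ be the least integer with $J\mathcal E(2r,t)\le\gamma/4$. With probability at least $1/2$, the point $x$ in Line 9 satisfies*
$$\max_{u\in U_0}\langle\nabla f(x),x-u\rangle<\gamma.$$

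*Proof.* The sets $U_j$ are nested, and $U_j$ is a translate of $2^{-j}U_0$. Put
$$e_j=f(y^{(j)})-\min_{U_{j-1}}f,\qquad\Gamma_j=\max_{u\in U_j}\langle\nabla f(x),x-u\rangle.$$
Lemma 7 gives $Ee_j\le2^{1-j}\mathcal E(2r,t)$. For $1\le j<J$, the definition of $U_j$, convexity, and $x\in U_{j-1}$ give

$$\Gamma_{j-1}=2\Gamma_j+\langle\nabla f(x),y^{(j)}-x\rangle\le2\Gamma_j+f(y^{(j)})-f(x)\le2\Gamma_j+e_j.$$

For $u\in U_{J-1}$, inequality (6) gives
$$\langle\nabla f(x),x-u\rangle=f(x)-f(u)+D(u,x)\le e_J+5\kappa\,4^{1-J}.$$
Therefore
$$0\le\Gamma_0\le\sum_{j=1}^J2^{j-1}e_j+5\kappa\,2^{1-J}.$$
So $E\Gamma_0\le\gamma/2$, and Markov's inequality completes the proof. ∎

**Lemma 9.** *(Bubeck et al. 2020; in this form, Loginov et al. 2026, Lemma 3.1) If $A_0\supseteq\dots\supseteq A_M$ are nonempty compact convex subsets of an $l_1$ ball of radius $R_1$ in $\mathbb R^d$, then*
$$\sum_{i=1}^M\|\mathrm{st}(A_i)-\mathrm{st}(A_{i-1})\|\le4R_1\sqrt{(1+\log M)(1+\log 2d)}.$$

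For subsets of $K$ we may take $R_1=2\sqrt{k^*}$. We now prove the four bounds of Theorem 2.

**The bound $\sqrt{nk^*N}+\sqrt{\kappa k^*}$.** We may assume $n\le N$, since otherwise $N+\sqrt\kappa$ is smaller. Run Algorithm 1. By Lemma 8, each attempt passes the test in Line 11 with conditional probability at least $1/2$.

After a successful attempt, $A$ is disjoint from $U_0$. So either $A$ is empty or its Steiner point has moved by more than $r$. By Lemma 9, $A$ is empty after $\tilde O(\sqrt{k^*}/r)$ successes. One of these cuts removed $x^*$, and its point satisfies
$$f(x)-f(x^*)\le\langle\nabla f(x),x-x^*\rangle<\gamma.$$
Hence Line 13 selects a suitable $y$.

An attempt costs $n+Jt=\tilde O(n+Nr^2+r\sqrt\kappa)$. With $r=\sqrt{n/N}$, the expected cost of an epoch is

$$\tilde O\Big(\frac{\sqrt{k^*}}r\,(n+Nr^2+r\sqrt\kappa)\Big)=\tilde O\big(\sqrt{nk^*N}+\sqrt{\kappa k^*}\big).$$

**The bounds $n\sqrt\kappa$ and $N+\sqrt\kappa$.** Apply Lemma 7 with $U=K$. With full gradients we have $\bar\sigma=0$, and $O(\sqrt\kappa)$ steps suffice.

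With stochastic gradients, $O(N+\sqrt\kappa)$ steps give expected error at most $\gamma/3$. The output is then within $1/24$ of $x^*$ with probability at least $2/3$. Repeat independently, and select an output that is within $1/12$ of more than half of the outputs (or any output if there is none). The selected point is within $1/8$ of $x^*$ whenever most runs succeed.

Logarithmically many repetitions make the failure probability over all epochs at most $\epsilon/(18R_0^2)$. In the original scale $\|\tilde x\|\le2R_0$ always holds, so failures add at most $\epsilon/2$ to the expected squared error. On success the squared error is at most $\epsilon/4$.

**The bound $n(\kappa k^*)^{1/3}$.** We use the level method of Loginov et al. (2026) and check that (6) suffices for it. Put $r=(\sqrt{k^*}/\kappa)^{1/3}$ and $\alpha=\gamma/(8\kappa r^2+8)$.

A phase starts from $y\in K$ and a number $\Gamma\ge\gamma$ with $f(y)-f(x^*)\le\Gamma$. Initially $y=0$ and $\Gamma=2\kappa$. Fix the level $\ell=f(y)-\Gamma/2$, set $A=K$, and repeat the following steps.

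1. Let $u=\mathrm{st}(A)$ and $x=(1-\alpha)y+\alpha u$.
2. Intersect $A$ with $\{v:f(x)+\langle\nabla f(x),v-x\rangle\le\ell\}$, and stop if it becomes empty.
3. Let $u'=\mathrm{st}(A)$, and replace $y$ by $y'=(1-\alpha)y+\alpha u'$ if this lowers $f$.

If $A$ becomes empty, then $f(x^*)>\ell$ and the gap is at most $\Gamma/2$. In a round with $\|u'-u\|\le r$, convexity and (6) give

$$f(y')-\ell\le(1-\alpha)(f(y)-\ell)+\alpha\gamma/8.$$

End the phase after $\lceil2/\alpha\rceil$ such rounds. Then $f(y)-\ell\le e^{-2}\Gamma/2+\gamma/8\le\Gamma/4$, so the gap is at most $3\Gamma/4$.

By Lemma 9, the number of other rounds is $\tilde O(\sqrt{k^*}/r)$. A phase thus has $\tilde O((\kappa k^*)^{1/3})$ rounds, each of cost $O(n)$. After $O(\log 2\kappa)$ phases the gap is below $\gamma$. This completes the proof of Theorem 2. ∎

## Conclusion

Under the assumptions of SCSG-HT, and in the parameter range of Corollary 2.1, the gradient complexity of sparse learning is $\tilde\Theta(\min\{N,\sqrt{nk^*N},n(\kappa k^*)^{1/3},n\sqrt\kappa\})$. When $k^*\ge\sqrt\kappa$, the better of accelerated stochastic and accelerated full gradient descent is optimal up to logarithms. For sparser minimizers, combining the two kinds of gradients can give a polynomial saving.

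Three questions remain open. For exactly sparse minimizers and algorithms that read individual loss values, our bounds do not match when $k^*$ is much smaller than $\min\{N/n,\sqrt\kappa\}$. The low-noise range $N<\max\{\sqrt\kappa,\kappa/n\}$ is not fully determined. Finally, SLC-HT establishes an oracle complexity, and we have not shown that its saving can be obtained with the inexpensive iterations of hard thresholding.

## References

Agarwal, A., and Bottou, L. 2014. A lower bound for the optimization of finite sums. *arXiv:1410.0723*.

Agarwal, A.; Bartlett, P. L.; Ravikumar, P.; and Wainwright, M. J. 2012. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Transactions on Information Theory* 58(5).

Allen-Zhu, Z. 2018. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In *Advances in Neural Information Processing Systems*.

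Arjevani, Y.; Carmon, Y.; Duchi, J. C.; Foster, D. J.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.

Bubeck, S.; Klartag, B.; Lee, Y. T.; Li, Y.; and Sellke, M. 2020. Chasing nested convex bodies nearly optimally. In *ACM-SIAM Symposium on Discrete Algorithms*.

Foster, D. J.; Sekhari, A.; Shamir, O.; Srebro, N.; Sridharan, K.; and Woodworth, B. 2019. The complexity of making the gradient small in stochastic convex optimization. In *Conference on Learning Theory*.

Ghadimi, S., and Lan, G. 2013. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II: Shrinking procedures and optimal algorithms. *SIAM Journal on Optimization* 23(4).

Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity* 31(1).

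Ilandarideva, S.; Juditsky, A.; Lan, G.; and Li, T. 2023. Accelerated stochastic approximation with state-dependent noise. *arXiv:2307.01497*.

Jain, P.; Tewari, A.; and Kar, P. 2014. On iterative hard thresholding methods for high-dimensional M-estimation. In *Advances in Neural Information Processing Systems*.

Juditsky, A.; Kulunchakov, A.; and Tsyntseus, H. 2020. Sparse recovery by reduced variance stochastic approximation. *arXiv:2006.06365*.

Lan, G. 2012. An optimal method for stochastic composite optimization. *Mathematical Programming* 133.

Li, X.; Zhao, T.; Arora, R.; Liu, H.; and Haupt, J. 2016. Stochastic variance reduced optimization for nonconvex sparse learning. In *International Conference on Machine Learning*.

Liang, G.; Tong, Q.; Zhu, C.; and Bi, J. 2020. An effective hard thresholding method based on stochastic variance reduction for nonconvex sparse learning. In *AAAI Conference on Artificial Intelligence*.

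Loginov, T.; Gasnikov, A.; Dorn, Y.; Shestakov, A.; Tupitsa, N.; Osmanov, O.; and Dvinskikh, D. 2026. The complexity of convex optimization with mismatched geometry. *arXiv:2609.32910*.

Martínez-Rubio, D., and Guzmán, C. 2026. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. *arXiv:2609.20701*.

Martínez-Rubio, D.; Bullins, B.; Guzmán, C.; and Molina, M. 2026. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. *arXiv:2609.21880*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*.

Zhou, D., and Gu, Q. 2019. Lower bounds for smooth nonconvex finite-sum optimization. In *International Conference on Machine Learning*.

Zhou, P.; Yuan, X.; and Feng, J. 2018. Efficient stochastic gradient hard thresholding. In *Advances in Neural Information Processing Systems*.
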